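# Almost Pure Approximate Nash Equilibria in Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of players with a common payoff has a pure Nash equilibrium when it plays alone. Against an adversary it may have to randomize, and even an adversary with two actions can force a constant fraction of a large team to do so in every exact equilibrium. We ask how much of this randomization is needed in an $\epsilon$-approximate equilibrium.

We show that every adversarial team game with payoffs in $[0,1]$ and $k\ge2$ adversary actions has an $\epsilon$-Nash equilibrium in which all but $O(\log k/\epsilon^2)$ team members play pure strategies and the total entropy of the team is $O(\log\log k/\epsilon)$. Neither bound depends on the size of the team or on its action sets, and no Lipschitz or symmetry assumption is made. When expected payoffs can be evaluated efficiently, a randomized local search finds such an equilibrium in expected time polynomial in the size of the game and $1/\epsilon$. Both bounds are optimal up to constant factors when $\epsilon$ is small and $k\ge\epsilon^{-3}$. For constant $k$, the worst-case entropy is $\Theta(1/\epsilon)$, and the worst-case number of randomizing members lies between $\Omega(1/\epsilon)$ and $O(\log(1/\epsilon)/\epsilon)$.

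## 1 Introduction

Mixed strategies guarantee that Nash equilibria exist, but they are harder to justify and to implement than pure ones. Two classical results limit the need for them. Potential games, which include all games of identical interest, have pure equilibria (Rosenthal, 1973; Monderer and Shapley, 1996). In a two-player zero-sum game with payoffs in $[0,1]$, a player whose opponent has $k$ actions can play $\epsilon$-optimally by mixing over $O(\log k/\epsilon^2)$ actions (Althöfer, 1994; Lipton and Young, 1994).

*Adversarial team games* (von Stengel and Koller, 1997) contain both identical-interest and two-player zero-sum games. A team of $n$ players shares one payoff function and plays a zero-sum game against a single adversary. Its members must randomize independently. Anagnostides et al. (2023) proved that computing an approximate Nash equilibrium of such a game is CLS-complete, as it is for identical-interest games. In this computational sense, the adversary comes for free.

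The adversary does destroy pure equilibria, and neither classical result says how badly. The first does not allow an adversary. The second, applied to the team as a whole, produces a correlated strategy that the team cannot play. General sampling theorems bound the support of each player, but allow all $n$ players to mix. This leads to the following question, which to our knowledge has not been studied.

**Question 1.** *How many members of a team must randomize in an approximate Nash equilibrium, and how much entropy do they need in total?*

### 1.1 Our Contributions

Our main result is that the answers do not grow with the team. Throughout, $k\ge2$ is the number of actions of the adversary, $\epsilon\in(0,1]$, and $\log\log k$ abbreviates $\ln(2+\ln k)$.

**Theorem** (Formal version in Theorem 3.1). *Every adversarial team game with payoffs in $[0,1]$ has an $\epsilon$-Nash equilibrium in which the supports of the $n$ team members have total size $n+O(\log k/\epsilon^2)$ and their total entropy is $O(\log\log k/\epsilon)$. In particular, only $O(\log k/\epsilon^2)$ members randomize. Under the polynomial expectation property, such an equilibrium can be found in expected time polynomial in the size of the game and $1/\epsilon$.*

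Thus the Althöfer–Lipton–Young budget for one player suffices for an entire team. The existence statement needs only the adversary's effect on the payoff to be bounded. It therefore also covers potential games in which each of the $n$ members has a constant stake, as long as the adversary's utility lies in $[0,1]$ (Section 5).

We complement the theorem with lower bounds (Theorems 4.1–4.3) and with a better support bound for small $k$ (Theorem 3.2). For payoffs in $[0,1]$ and sufficiently small $\epsilon$, the worst-case requirements are as follows.

| Adversary actions | Randomizing members | Entropy of the team |
|---|---|---|
| $k\ge\epsilon^{-3}$ | $\Theta(\log k/\epsilon^2)$ | $\Theta(\log\log k/\epsilon)$ |
| $2\le k\le\epsilon^{-2}$ | $\Omega(k+1/\epsilon)$ and $O(\sqrt k\log(1/\epsilon)/\epsilon)$ | $\Omega(1/\epsilon)$ and $O(\log\log k/\epsilon)$ |
| constant $k\ge2$ | $\Omega(1/\epsilon)$ and $O(\log(1/\epsilon)/\epsilon)$ | $\Theta(1/\epsilon)$ |

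We do not close the gaps in the last two rows. For comparison, a team that could correlate would act as one player and need entropy at most $\log\log k+2\ln(1/\epsilon)+O(1)$. Independence makes the dependence of the entropy on $\epsilon$ exponentially worse.

The upper bounds cannot be obtained by sparsifying an optimal team strategy, because every nearly optimal strategy may have $\Omega(n)$ randomizing members (Remark 1). We instead minimize a smoothed best-response value plus a concave penalty with one term for each scale of probabilities. The penalty has slope $O(\epsilon)$, so stability under unilateral moves gives an $\epsilon$-equilibrium. Stability under *resampling of the whole team* then limits the probability mass at each scale.

The lower bound on the number of randomizing members does not follow from the known bounds for one player, since there a single member does all the mixing. One would like to replace that player's actions by binary players who are normally switched off. However, a payoff of range 1 can supply only $1/\epsilon$ successive improvements of size $\epsilon$, too few to pull a large team back to a prescribed profile. We add two members who *guess* the current profile, and let the payoff respond to departures from their guesses. The two must agree, which keeps them from simulating the randomization themselves.

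### 1.2 Further Related Work

Work following Anagnostides et al. (2023) has concentrated on complexity. CLS-hardness holds already for two team members (Anagnostides et al., 2025), and two-against-two games are PPAD-complete (Anagnostides et al., 2026; Bernasconi et al., 2026).

The closest structural results concern small supports. Lipton, Markakis and Mehta (2003) extended the sampling argument from zero-sum to general games. Babichenko, Barman and Peretz (2017) showed that $O(\log(nm/\epsilon)/\epsilon^2)$ actions *per player* suffice in $n$-player, $m$-action games; see also Arieli and Babichenko (2017). For lower bounds in two-player zero-sum games, see Althöfer (1994) and Klein and Young (2015). Pure approximate equilibria exist when each player has little influence on the others (Kalai, 2004; Azrieli and Shmaya, 2013). In our games every member may have constant influence. The entropy of equilibria has been studied in repeated games (Budinich and Fortnow, 2011; Hubáček, Naor and Ullman, 2016).

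Several of our tools are standard. We use the softmax smoothing of Nesterov (2005). Our resampling lemma is Hoeffding's (1963) argument for U-statistics, and a closely related inequality is the key lemma of Babichenko, Barman and Peretz (2017). That concave penalties have sparse local minimizers is a familiar idea in sparse optimization (Chen, Xu and Ye, 2010). A vanishing trace, which we use in Section 3.3, also underlies the analysis of stable equilibria of congestion games by Kleinberg, Piliouras and Tardos (2009).

## 2 Preliminaries

### 2.1 Adversarial Team Games

The team consists of players $i\in[n]$ with finite action sets $\mathcal A_i$. The adversary has action set $\mathcal B$, where $k=|\mathcal B|\ge2$. The team minimizes, and the adversary maximizes, a function $U:\prod_i\mathcal A_i\times\mathcal B\to\mathbb R$. We extend $U$ multilinearly to $x\in\mathcal X:=\prod_i\Delta(\mathcal A_i)$ and $y\in\Delta(\mathcal B)$. The pair $(x,y)$ is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if

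$$U(x,b)-\epsilon\le U(x,y)\le U(x_i',x_{-i},y)+\epsilon$$

for all $b\in\mathcal B$, $i\in[n]$ and $x_i'\in\Delta(\mathcal A_i)$. We measure the randomization of the team by

$$r(x):=\#\{i:|\operatorname{supp}x_i|>1\},\qquad s(x):=\sum_i\big(|\operatorname{supp}x_i|-1\big),\qquad H(x):=\sum_{i}\sum_{a\in\mathcal A_i}x_i(a)\ln\frac1{x_i(a)}.$$

Clearly $r(x)\le s(x)$. We place no restriction on the adversary's mixed strategy.

**Assumption 1** (Bounded adversary). $|U(a,b)-U(a,b')|\le1$ for every pure team profile $a$ and all $b,b'\in\mathcal B$.

This holds whenever payoffs lie in $[0,1]$. It passes to mixed team strategies by averaging. The next assumption, due to Papadimitriou and Roughgarden (2008), is used only for running times.

**Assumption 2** (Polynomial expectation property). The numbers $n$, $|\mathcal A_i|$ and $k$ are polynomial in the size of the game's description, and $U(x,b)$ can be computed exactly in time polynomial in that size and the bit length of $x$.

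**Remark 1** (Optimal team strategies need not be almost pure). Let all actions be $\pm1$. Put $U(a,b)=0$ if $b\sum_ia_i\ge\sqrt n$, and $U(a,b)=1$ otherwise. For large $n$, uniform play gives $\max_bU(x,b)\le0.85$ by the central limit theorem. For any $x$, the sum $\sum_ia_i$ has variance at most $r(x)$, so Chebyshev's inequality gives $\max_bU(x,b)\ge1-r(x)/n$. Every strategy within $0.05$ of the team's optimal guarantee therefore has $r(x)\ge n/10$.

### 2.2 Background on Smoothing and Sampling

For $\eta>0$, define the smoothed best-response value and the corresponding adversary strategy by

$$\phi_\eta(x):=\eta\ln\sum_{b}e^{U(x,b)/\eta},\qquad y^x(b):=\frac{e^{U(x,b)/\eta}}{\sum_{b'}e^{U(x,b')/\eta}}.$$

The following three standard facts are proved in Appendix A.

**Lemma 2.1.** Let $x,x'\in\mathcal X$ and $d_b:=U(x',b)-U(x,b)$.

1. $U(x,y^x)\ge\max_bU(x,b)-\eta\ln k$.
2. $\phi_\eta(x')-\phi_\eta(x)\le\max_bd_b$.
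3. If the $d_b$ lie in an interval of length $2\tau$, then $\phi_\eta(x')-\phi_\eta(x)\le\sum_by^x(b)d_b+\tau^2/(2\eta)$.

An *$N$-resampling* of $x$ is the random profile $\tilde x$ in which each $\tilde x_i$ is the empirical distribution of $N$ samples from $x_i$, all $nN$ samples being independent.

**Lemma 2.2.** Under Assumption 1, an $N$-resampling $\tilde x$ of $x$ satisfies

$$\mathbb E\,\phi_\eta(\tilde x)\le\phi_\eta(x)+\min\Big\{1,\sqrt{\tfrac{\ln k}{2N}}\Big\}.$$

The absence of $n$ from this bound is essential. The last fact is a weak form of Kashin's (1977) embedding, and is used only for a lower bound.

**Lemma 2.3.** For every $m\ge1$ there are $h^1,\dots,h^{100m}\in\{\pm1\}^m$ such that $\frac1{100m}\sum_t|\langle h^t,z\rangle|\ge\frac12\|z\|_2$ for all $z\in\mathbb R^m$.

## 3 Almost Pure Equilibria

This section proves our main upper bound.

**Theorem 3.1.** *Let $\epsilon\in(0,1]$. Every adversarial team game satisfying Assumption 1 has an $\epsilon$-NE $(x,y)$ with*

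$$r(x)\le s(x)=O\Big(\frac{\log k}{\epsilon^2}\Big)\qquad\text{and}\qquad H(x)=O\Big(\frac{\log\log k}{\epsilon}\Big),$$

*where the constants are absolute. Moreover, every action in the support of a team member is an $\epsilon$-best response. If Assumption 2 also holds, Algorithm 1 finds such a pair in expected time polynomial in the size of the game, $\|U\|_\infty$ and $1/\epsilon$.*

The section is organized as follows.

- Section 3.1 defines a potential function and two kinds of moves that decrease it.
- Section 3.2 turns these moves into an algorithm and bounds the support and entropy of its output.
- Section 3.3 improves the support bound when $k$ is small.

### 3.1 A Multiscale Potential Function

Set $\eta:=\epsilon/(2\ln k)$. Let $\tau=2^{-J}$ be the largest power of $1/2$ that is at most $\epsilon\eta/4$, so that

$$\frac{\epsilon^2}{16\ln k}<\tau\le\frac{\epsilon^2}{8\ln k},\qquad\frac{\tau}{2\eta}\le\frac\epsilon8.\tag{1}$$

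Let $\mathcal X_\tau$ be the finite set of team strategies whose probabilities are all multiples of $\tau$. Let $I$ be the least positive integer with $2^I\ge\ln k$. For $j\in[J]$, define

$$w_j:=\frac{\epsilon}{100}\Big(2^{-(J-j)/4}+2^{-|j-I|/4}+\mathbf 1[j=1]\Big).$$

The first summand will control the support, and the other two the entropy. Since $\sum_{t\ge0}2^{-t/4}<7$, we have $\sum_jw_j\le\epsilon/4$. Our potential is

$$F(x):=\phi_\eta(x)+\sum_{j=1}^Jw_j\Psi_j(x),\qquad\Psi_j(x):=\sum_i\sum_{a\in\mathcal A_i}\min\{x_i(a),2^{-j}\}.$$

The first move repairs a violated equilibrium condition.

**Lemma 3.1** (Shifting). Let $x\in\mathcal X_\tau$. Suppose that $a\in\operatorname{supp}x_i$ and $a'\in\mathcal A_i$ satisfy $U(a,x_{-i},y^x)>U(a',x_{-i},y^x)+\epsilon/2$. Moving probability $\tau$ from $a$ to $a'$ gives $x'\in\mathcal X_\tau$ with $F(x')\le F(x)-\tau\epsilon/8$.

**Proof.** The move is feasible because $x_i(a)\ge\tau$. By Assumption 1, the numbers $d_b=\tau\big(U(a',x_{-i},b)-U(a,x_{-i},b)\big)$ lie in an interval of length $2\tau$. Each $\Psi_j$ grows by at most $\tau$. Hence Lemma 2.1(3) and (1) give

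$$F(x')-F(x)\le-\frac{\tau\epsilon}2+\frac{\tau\epsilon}8+\frac{\tau\epsilon}4=-\frac{\tau\epsilon}8.\qquad\square$$

The second move removes excess randomness. For $j\in[J]$, let

$$M_j(x):=\sum_{(i,a):\,x_i(a)\le2^{-j}}x_i(a),\qquad\rho_j:=\min\big\{1,\sqrt{2^{-j}\ln k}\big\}.$$

Thus $M_j(x)$ is the total mass, over the whole team, of actions played with probability at most $2^{-j}$.

**Lemma 3.2** (Resampling). Suppose that $M_j(x)\ge4\rho_j/w_j$, and let $\tilde x$ be a $2^{j-1}$-resampling of $x$. Then $\tilde x\in\mathcal X_\tau$ and $\mathbb E\,F(\tilde x)\le F(x)-\rho_j$.

**Proof.** The first claim holds because $2^{j-1}$ divides $2^J$. Each summand of each $\Psi_l$ is concave and $\mathbb E\,\tilde x=x$, so no summand increases in expectation. If $p=x_i(a)\le2^{-j}$, the corresponding summand of $\Psi_j(x)$ equals $p$, whereas a union bound gives

$$\mathbb E\min\{\tilde x_i(a),2^{-j}\}\le2^{-j}\Pr[\tilde x_i(a)>0]\le2^{-j}\cdot2^{j-1}p=p/2.$$

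Hence $\mathbb E\,\Psi_j(\tilde x)\le\Psi_j(x)-M_j(x)/2$. Together with Lemma 2.2, this yields

$$\mathbb E\,F(\tilde x)\le F(x)+\rho_j-w_jM_j(x)/2\le F(x)-\rho_j.\qquad\square$$

### 3.2 The Algorithm and Its Output

Put $\kappa:=\tau\epsilon/8$, and fix rational thresholds $m_j\in[4\rho_j/w_j,\,5\rho_j/w_j]$.

> **Algorithm 1** (ShiftOrResample). Start from any pure team profile $x$ and repeat the following steps.
>
> 1. Compute a rational $y\in\Delta(\mathcal B)$ with $\|y-y^x\|_1\le\epsilon/2$.
> 2. If some $i$, $a\in\operatorname{supp}x_i$ and $a'\in\mathcal A_i$ satisfy $U(a,x_{-i},y)>U(a',x_{-i},y)+\epsilon$, move probability $\tau$ from $a$ to $a'$.
> 3. Otherwise, if $M_j(x)>m_j$ for some $j$, draw a $2^{j-1}$-resampling $\tilde x$ of $x$. Estimate $F(x)-F(\tilde x)$ to within $\kappa$, and replace $x$ by $\tilde x$ if the estimate is at least $2\kappa$.
> 4. If neither step applies, return $(x,y)$.

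We first check that the stopping condition implies the claimed bounds.

**Lemma 3.3.** If $x\in\mathcal X_\tau$ and $M_j(x)\le5\rho_j/w_j$ for all $j\in[J]$, then $s(x)=O(\log k/\epsilon^2)$ and $H(x)=O(\log\log k/\epsilon)$.

**Proof.** Say that a pair $(i,a)$ has *level* $j$ if $2^{-j-1}<x_i(a)\le2^{-j}$. Every pair with positive probability has a level in $\{0,\dots,J\}$. Each player has at most one action of level $0$, so $s(x)$ is at most the number of pairs of positive level.

For $j\ge1$, the first summand of $w_j$ shows that the number of pairs of level $j$ is at most

$$2^{j+1}M_j(x)\le\frac{1000}{\epsilon}\,2^{j}\sqrt{2^{-j}\ln k}\;2^{(J-j)/4}=\frac{1000}\epsilon\sqrt{2^J\ln k}\;2^{-(J-j)/4}.$$

By (1), $\sqrt{2^J\ln k}\le4\ln k/\epsilon$. Summing the geometric series gives the support bound.

For the entropy, a pair of level $0$ and probability $p$ contributes $p\ln(1/p)\le1-p$. This is the mass of the same player's other actions, so these contributions total at most $M_1(x)$. A pair of level $j\ge1$ and probability $p$ contributes at most $2jp$, and its mass is counted in each of $M_1(x),\dots,M_j(x)$. Therefore

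$$H(x)\le3\sum_{j=1}^JM_j(x).$$

For $j\le I$, the third summand of $w_1$ gives $M_j(x)\le M_1(x)\le500/\epsilon$. For $j>I$ we have $\rho_j\le2^{-(j-I)/2}$, so the second summand of $w_j$ gives $M_j(x)\le(500/\epsilon)\,2^{-(j-I)/4}$. Hence $H(x)=O(I/\epsilon)$, and $I=O(\log\log k)$. $\square$

**Proof of Theorem 3.1.** Suppose that the algorithm returns $(x,y)$. Since Step 2 does not apply, every action in the support of a team member is an $\epsilon$-best response. By Lemma 2.1(1), $y^x$ is an $\epsilon/2$-best response to $x$. By Assumption 1, replacing $y^x$ with $y$ changes the payoff by at most $\frac12\|y-y^x\|_1\le\epsilon/4$. So $(x,y)$ is an $\epsilon$-NE, and Lemma 3.3 gives the two bounds.

It remains to prove termination. In Step 2, the differences $U(a,x_{-i},b)-U(a',x_{-i},b)$ lie in an interval of length $2$ as $b$ varies. Their averages under $y$ and $y^x$ therefore differ by at most $\epsilon/2$. So Lemma 3.1 applies, and the step decreases $F$ by at least $\kappa$. An accepted resampling also decreases $F$ by at least $\kappa$.

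By Lemma 2.1(2) and $0\le\Psi_j\le n$, any two values of $F$ differ by at most $R:=2\|U\|_\infty+n$. Hence $x$ changes at most $R/\kappa$ times.

Now consider an execution of Step 3, and let $D:=F(x)-F(\tilde x)$. By (1), $\rho_j\ge\epsilon/4\ge4\kappa$. Lemma 3.2 then gives

$$4\kappa\le\mathbb E\,D\le3\kappa+R\Pr[D\ge3\kappa].$$

The resampling is accepted whenever $D\ge3\kappa$, which has probability at least $\kappa/R$. The expected number of iterations is therefore at most $(R/\kappa)^2+1$. In particular, the required equilibrium exists.

Under Assumption 2, each iteration takes time polynomial in the size of the game, $\|U\|_\infty$ and $1/\epsilon$. Indeed, the entries of $x$ have $O(J)$ bits, at most $n2^J$ samples are drawn, and $y^x$ and $F$ are needed only to inverse-polynomial accuracy. $\square$

**Remark 2** (Large payoffs). When payoffs are written in binary, finding the equilibrium of Theorem 3.1 is PLS-hard, although finding an unrestricted one is in CLS (Anagnostides et al., 2023). For $k=2$ and $\epsilon=1/2$, the theorem promises $r(x)\le C$ for an absolute integer constant $C$. Take $C+1$ disjoint copies of a graph with integer edge weights. Let each vertex choose a side, and let $U$ be minus the weight of the cut, regardless of $b$. Some copy is played purely, and on that copy the profile is a locally maximal cut. Finding such a cut is PLS-complete (Schäffer and Yannakakis, 1991).

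### 3.3 Adversaries with Few Actions

When $k$ is small, most directions in the team's strategy space do not affect the adversary's incentives to first order. This improves the dependence on $\epsilon$.

**Theorem 3.2.** *Let $\epsilon\in(0,1]$ and $2\le k\le\epsilon^{-2}$. Every adversarial team game with payoffs in $[0,1]$ has an $\epsilon$-NE $(x,y)$ with $s(x)=O(\sqrt k\log(2/\epsilon)/\epsilon)$.*

**Proof.** Keep $\eta$ and $\tau$ as above, and put $\delta:=\epsilon/(2\ln(e/\tau))$. Let $x$ minimize $\phi_\eta+\delta H$ over all of $\mathcal X$, and let $y:=y^x$.

Replace $x_i$ by the mixture that plays an action $a'$ with probability $\tau$ and follows $x_i$ otherwise. This increases $H$ by at most the binary entropy of $\tau$, which is at most $\tau\ln(e/\tau)$. Minimality, Lemma 2.1(3) and (1) give

$$0\le\tau\big(U(a',x_{-i},y)-U(x,y)\big)+\frac{\tau\epsilon}8+\frac{\tau\epsilon}2.$$

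With Lemma 2.1(1), this shows that $(x,y)$ is an $\epsilon$-NE.

Let $E_i$ be the space of functions on $\operatorname{supp}x_i$ with mean zero under $x_i$, equipped with the inner product of $L^2(x_i)$. The orthogonal sum $E:=\bigoplus_iE_i$ has dimension $s(x)$. For $g\in E$ and small $|t|$, the formula $x_i^t(a_i):=x_i(a_i)(1+tg_i(a_i))$ defines a team strategy, and

$$U(x^t,b)=\mathbb E_{a\sim x}\Big[U(a,b)\prod_i\big(1+tg_i(a_i)\big)\Big].$$

Define linear forms $L_b$ and a quadratic form $Q$ on $E$ by

$$L_b(g):=\mathbb E_{a\sim x}\Big[U(a,b)\sum_ig_i(a_i)\Big],\qquad Q(g):=\mathbb E_{a\sim x}\Big[U(a,y)\sum_{i\ne l}g_i(a_i)g_l(a_l)\Big].$$

The second derivative of $\phi_\eta(x^t)+\delta H(x^t)$ at $t=0$ equals

$$Q(g)+\eta^{-1}\operatorname{Var}_{b\sim y}L_b(g)-\delta\|g\|^2,$$

and it is nonnegative by minimality. So $Q(g)\ge\delta\|g\|^2$ on the subspace where all the $L_b$ agree, which has codimension at most $k-1$. Consequently, at most $k-1$ eigenvalues of $Q$ are smaller than $\delta$.

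Choose an orthonormal basis $(e_{i\alpha})_\alpha$ of each $E_i$. In the resulting basis of $E$, the matrix of $Q$ has zero diagonal blocks, so its trace is zero. Its other entries are $\mathbb E[U(a,y)e_{i\alpha}(a_i)e_{l\beta}(a_l)]$. By independence, the products $e_{i\alpha}e_{l\beta}$ with $i<l$ are orthonormal and have mean zero. Bessel's inequality gives

$$\|Q\|_F^2\le2\operatorname{Var}_{a\sim x}U(a,y)\le1.$$

There are at most $k-1$ negative eigenvalues, so by Cauchy–Schwarz their absolute values sum to at most $\sqrt k$. The positive eigenvalues have the same sum. Hence $(s(x)-k+1)\delta\le\sqrt k$, that is,

$$s(x)\le k-1+\frac{2\sqrt k\,\ln(e/\tau)}{\epsilon}.$$

For $k\le\epsilon^{-2}$ we have $k\le\sqrt k/\epsilon$ and $\ln(e/\tau)=O(\log(2/\epsilon))$. $\square$

## 4 Lower Bounds

All games in this section have payoffs in $[0,1]$. Duplicating an action of the adversary does not change which team strategies occur in an $\epsilon$-NE. It therefore suffices to construct games with *at most* $k$ adversary actions.

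### 4.1 The Number of Randomizing Members

**Theorem 4.1.** *There are absolute constants $\epsilon_0>0$ and $k_0$ such that, for all $0<\epsilon\le\epsilon_0$ and $k\ge k_0$, some adversarial team game with payoffs in $[0,1]$ and $k$ adversary actions has*

$$r(x)=\Omega\Big(\min\Big\{k,\ \frac{\log(2+k\epsilon^2)}{\epsilon^2}\Big\}\Big)$$

*in every $\epsilon$-NE. For $k\ge\epsilon^{-3}$, this is $\Omega(\log k/\epsilon^2)$.*

We first construct vectors whose average has no good sparse approximation. This is a variant of the known lower bounds for one player.

**Lemma 4.1.** Let $m,q\ge1$ be integers and $L:=mq$. There are a set $\mathcal B$ of size $100m2^q$ and vectors $v_1,\dots,v_L\in\{\pm1\}^{\mathcal B}$ with the following property. If at least $L/2$ coordinates of $\nu\in\mathbb R^L$ have absolute value at least $1/(4L)$, then

$$\max_{b\in\mathcal B}\sum_{\alpha=1}^L\nu_\alpha v_\alpha(b)\ge\frac1{16\sqrt m}.$$

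**Proof.** Identify $[L]$ with $[q]\times[m]$, and let $\mathcal B:=[100m]\times\{\pm1\}^q$. With $h^t$ as in Lemma 2.3, put $v_{(l,j)}(t,\sigma):=\sigma_lh^t_j$. Split $\nu$ into blocks $\nu^1,\dots,\nu^q\in\mathbb R^m$. Let $z_l\le m$ count the coordinates of $\nu^l$ of absolute value at least $1/(4L)$. Optimizing over $\sigma$ and then averaging over $t$ gives

$$\max_b\sum_\alpha\nu_\alpha v_\alpha(b)=\max_t\sum_l|\langle h^t,\nu^l\rangle|\ge\frac12\sum_l\|\nu^l\|_2\ge\sum_l\frac{\sqrt{z_l}}{8L}\ge\sum_l\frac{z_l}{8L\sqrt m}\ge\frac1{16\sqrt m}.\qquad\square$$

**The game.** Fix positive integers $m\le(2200\epsilon)^{-2}$ and $q$ with $L=mq\ge64$. The adversary's action set is the set $\mathcal B$ of Lemma 4.1. The team has two kinds of members.

- *Switches* have actions $\{0,1\}$. For each $\alpha\in[L]$, there are $16L$ switches that carry the vector $v_\alpha$ and $16L$ that carry $-v_\alpha$. All of these have *index* $\alpha$.
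- Each of two *readers* chooses a *list*, which consists of an ordering of all the switches and a guess of the action of each switch.

Given the actions of the switches, a list *names* the first switch in its ordering whose action it guessed wrongly, if there is one. The list is *alert* if all its wrong guesses lie in its last $L$ positions.

If both lists name the same switch, the *output* $o\in\mathbb R^{\mathcal B}$ is the vector carried by that switch. Otherwise $o:=0$. Put $\bar v:=\frac1{2L}\sum_\alpha v_\alpha$ and $\lambda:=64\epsilon$, and define

$$\hat U:=o(b)-\bar v(b)+\lambda\cdot\#\{\text{readers whose list is not alert}\}.$$

Since $\lambda\le1/4$, the payoff $U:=(\hat U+2)/4$ lies in $[0,1]$. An $\epsilon$-NE for $U$ is a $4\epsilon$-NE for $\hat U$.

**Lemma 4.2.** Every $\epsilon$-NE $(x,y)$ of this game has $r(x)>L/4$.

**Proof.** Suppose not. The set $T$ of randomizing switches then has size at most $L/4$. The *anchor* of a list is the first switch outside $T$ whose action the list guesses wrongly, if there is one. Switches outside $T$ are deterministic, so the anchor depends only on the list. On the support of $x$, a list can name only its anchor or a switch in $T$.

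*Step 1: the readers are usually alert.* Given a list, move every switch outside $T$, other than the anchor, to the front and correct its guess. Keep the relative order and the guesses of the remaining switches. On the support of $x$, the new list names the same switch as the old one, or names none if the old one does. It is also always alert, because $|T|+1\le L$.

A reader can deviate by applying this transformation to whichever list it draws. This leaves the output unchanged and removes that reader's penalty. Hence each reader's list fails to be alert with probability at most $4\epsilon/\lambda=1/16$.

*Step 2: the adversary's best payoff is small.* Let $g:=\max_\alpha|\langle v_\alpha,y\rangle|$. Every possible output satisfies $\langle o,y\rangle\le g$, and $|\langle\bar v,y\rangle|\le g/2$. There is a group of $16L$ switches whose vector has inner product $-g$ with $y$. Choose a switch $i$ uniformly from this group, and let it deviate by playing the opposite of the action it draws from $x_i$.

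Suppose that both lists are alert before the flip, and that $i$ is not in the last $L$ positions of either. After the flip both lists name $i$, so $\langle o,y\rangle=-g$. Each of these four conditions fails with probability at most $1/16$, so all hold with probability at least $3/4$. Averaged over $i$, the expected value of $\hat U$ after the deviation is thus at most

$$-\tfrac34g+\tfrac14g+\tfrac12g+2\lambda=2\lambda.$$

The equilibrium conditions of the switches give $\hat U(x,y)\le2\lambda+4\epsilon$. The adversary's condition then gives

$$\max_b\hat U(x,b)\le2\lambda+8\epsilon=136\epsilon.\tag{2}$$

*Step 3: the expected output is nearly sparse.* Write $\mathbb E\,o=\sum_\alpha\mu_\alpha v_\alpha$, where $\mu_\alpha$ is the probability that both lists name the same switch of index $\alpha$, counted with that switch's sign. Call $\alpha$ *quiet* if no switch in $T$ has index $\alpha$. At least $3L/4$ indices are quiet.

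Let $\pi_1(\alpha)$ and $\pi_2(\alpha)$ be the probabilities that the anchors of the two readers have index $\alpha$. The readers are independent, so $|\mu_\alpha|\le\pi_1(\alpha)\pi_2(\alpha)$ for every quiet $\alpha$. By Cauchy–Schwarz,

$$\sum_{\alpha\text{ quiet}}\sqrt{|\mu_\alpha|}\le1.$$

Hence at most $2\sqrt L\le L/4$ quiet indices have $|\mu_\alpha|>1/(4L)$. It follows that $\nu_\alpha:=\mu_\alpha-1/(2L)$ has absolute value at least $1/(4L)$ for at least $L/2$ indices. The penalties are nonnegative, so Lemma 4.1 yields

$$\max_b\hat U(x,b)\ge\max_b\sum_\alpha\nu_\alpha v_\alpha(b)\ge\frac1{16\sqrt m}\ge\frac{2200\,\epsilon}{16}>136\epsilon.$$

This contradicts (2). $\square$

**Proof of Theorem 4.1.** Put $m_0:=\lfloor(2200\epsilon)^{-2}\rfloor$. Choose $\epsilon_0$ so that $m_0\ge64$, and let $k_0:=12800$.

If $k<200m_0$, take $q:=1$ and $m:=\lfloor k/200\rfloor$, so that $L=\Omega(k)$. Otherwise take $m:=m_0$ and $q:=\lfloor\log_2(k/(100m_0))\rfloor$. In this case $k/(100m_0)\ge\max\{2,k\epsilon^2\}$, so $L=\Omega(\log(2+k\epsilon^2)/\epsilon^2)$. In both cases $|\mathcal B|\le k$ and Lemma 4.2 applies.

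Finally, $k\ge\epsilon^{-3}$ implies $k\epsilon^2\ge k^{1/3}$, and then both terms in the minimum are $\Omega(\log k/\epsilon^2)$. $\square$

### 4.2 The Entropy of the Team

**Theorem 4.2.** *Let $0<\epsilon\le1/12$ and $k\ge\epsilon^{-2}$. Some adversarial team game with payoffs in $[0,1]$, $k$ adversary actions and two actions per team member has $H(x)=\Omega(\log\log k/\epsilon)$ and $r(x)=\Omega(\log k/\epsilon)$ in every $\epsilon$-NE.*

**Proof.** Put $m:=\lfloor1/(4\epsilon)\rfloor-1\ge1/(12\epsilon)$ and $q:=\lfloor\log_4(k/m)\rfloor$. Since $k/m\ge4\sqrt k$, we have $4q\ge\max\{4,\log_2k\}$.

The team consists of $m$ blocks of $2q$ players, each with actions $\pm1$. The adversary chooses a block, a set $S$ of $q$ players in that block, and a sign $\sigma$. It has $2m\binom{2q}q\le m4^q\le k$ actions. The payoff is

$$U:=\tfrac12\big(1+\sigma\chi_S(a)\big),\qquad\chi_S(a):=\prod_{i\in S}a_i.$$

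Let $(x,y)$ be an $\epsilon$-NE. By negating its action, player $i$ lowers the expected payoff by $\mathbb E[\mathbf 1[i\in S]\,\sigma\chi_S(a)]$, so this quantity is at most $\epsilon$. Summing over all $2qm$ players gives $\mathbb E[\sigma\chi_S(a)]\le2m\epsilon$. The adversary's condition now implies, for every admissible set $S$,

$$|\mathbb E_{a\sim x}\chi_S(a)|\le2m\epsilon+2\epsilon\le\tfrac12.$$

Let $p_i\le1/2$ be the probability of the less likely action of player $i$. The left side equals $\prod_{i\in S}(1-2p_i)\ge1-2\sum_{i\in S}p_i$. Hence $\sum_{i\in S}p_i\ge1/4$.

Apply this to the $q$ players of a block with the smallest $p_i$. Each of the other $q$ players in the block then has $p_i\ge1/(4q)$, and so has entropy at least $\ln(4q)/(4q)$. Thus $r(x)\ge mq$ and $H(x)\ge\frac m4\ln(4q)$. $\square$

### 4.3 An Adversary with Two Actions

The last construction rewards the team for variance, while the adversary holds its mean in place.

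**Theorem 4.3.** *For every $n\ge1600$ there is an adversarial team game with $n$ team members, two actions for every player, and payoffs in $[0,1]$, in which every $\epsilon$-NE with $0\le\epsilon\le1/(500n)$ has $r(x)=\Omega(n)$ and $H(x)=\Omega(n)$.*

Taking $n=\lfloor1/(500\epsilon)\rfloor$ gives the lower bounds $\Omega(1/\epsilon)$ for every $k\ge2$ and all sufficiently small $\epsilon$. The case $\epsilon=0$ shows that Theorem 3.1 has no analogue for exact equilibria.

**Proof.** All actions are $\pm1$. Let $S:=\sum_ia_i$ and $Z:=S/\sqrt n$. Put $\psi(z):=\sin z$ for $|z|\le\pi/2$, and $\psi(z):=\operatorname{sign}z$ otherwise. Define

$$\hat U(a,b):=b\Big(\psi(Z)+\frac Sn\Big)-\frac{\psi(Z)^2}4,\qquad U:=\frac{\hat U+3}5\in[0,1].$$

An $\epsilon$-NE $(x,y)$ for $U$ is a $\delta$-NE for $\hat U$, where $\delta:=1/(100n)$. Let $p_i:=\Pr[a_i=1]$. We claim that $\operatorname{Var}Z>\gamma:=1/40000$. This suffices, because $n\operatorname{Var}Z=\sum_i4p_i(1-p_i)$ is at most $r(x)$ and at most $2H(x)$.

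Suppose that $\operatorname{Var}Z\le\gamma$. By Chebyshev's inequality,

$$\Pr\big[|Z-\mathbb EZ|\le1/20\big]\ge0.99.\tag{3}$$

With $t:=\mathbb E_{b\sim y}b$ and $f:=t\psi-\psi^2/4$, we have $\hat U(a,y)=f(Z)+tS/n$.

*Case 1: $|\mathbb EZ|\ge1/10$.* The game is invariant under negating all actions, so assume $\mathbb EZ\ge1/10$. By (3),

$$\mathbb E[\psi(Z)+S/n]\ge0.99\sin(1/20)-0.01>0.03.$$

The adversary's condition gives $0.03(1-t)\le\delta$, so $t\ge1/2$. Then $f'=\psi'\cdot(t-\psi/2)\ge0$. Since $\mathbb ES>0$, some player has $p_i\ge1/2$. By switching to $-1$, this player gains at least $2tp_i/n\ge1/(2n)>\delta$, a contradiction.

*Case 2: $|\mathbb EZ|<1/10$.* At most $2\gamma n$ players have $p_i\in(1/4,3/4)$. If no player had $p_i\ge3/4$, we would get $\mathbb ES\le-n/2+2\gamma n\le-n/3$, contrary to the case assumption. The same argument applies to $p_i\le1/4$. So there are players $i$ and $j$ with $p_i\ge3/4$ and $p_j\le1/4$.

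Let $D_l:=\hat U(1,x_{-l},y)-\hat U(-1,x_{-l},y)$. The equilibrium conditions give $p_iD_i\le\delta$ and $-(1-p_j)D_j\le\delta$, so $D_i-D_j\le3\delta$. On the other hand, put $u:=2/\sqrt n$ and $Z':=Z-(a_i+a_j)/\sqrt n$. Expanding over the actions of $i$ and $j$ gives

$$D_i-D_j=(p_j-p_i)\,\mathbb E\big[f(Z'+u)-2f(Z')+f(Z'-u)\big].$$

The derivative $f'$ is Lipschitz. We have $f''(z)=-t\sin z-\frac12\cos2z$ for $|z|<\pi/2$, and $f''(z)=0$ for $|z|>\pi/2$. Hence $f''\le3/2$ almost everywhere, and $f''\le-1/6$ on $[-1/4,1/4]$.

The second difference above equals $u^2$ times a weighted average of $f''$ over $[Z'-u,Z'+u]\subseteq[Z-2u,Z+2u]$. Since $2u\le1/10$, (3) shows that this interval lies in $[-1/4,1/4]$ with probability at least $0.99$. Therefore

$$D_i-D_j\ge\frac12\cdot\frac4n\Big(\frac{0.99}6-0.01\cdot\frac32\Big)=\frac{0.3}n>3\delta,$$

again a contradiction. $\square$

## 5 Additional Applications

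Because Assumption 1 does not bound the range of $U$, Theorem 3.1 applies to two further models discussed by Anagnostides et al. (2023, Section 4).

**Adversarial potential games.** Here each minimizer has its own cost function and each maximizer has its own utility. Under any unilateral deviation, the change in the deviator's cost or utility equals the change in a common function $\Phi$.

**Corollary 5.1.** *Consider an adversarial potential game with a single maximizer, who has $k\ge2$ actions and utilities in $[0,1]$. The costs of the minimizers are arbitrary. For every $\epsilon\in(0,1]$ there is an $\epsilon$-NE in which $O(\log k/\epsilon^2)$ minimizers randomize and their total entropy is $O(\log\log k/\epsilon)$.*

**Proof.** The game has the same deviation gains, and hence the same $\epsilon$-NE, as the adversarial team game with $U=\Phi$. Each difference $\Phi(a,b)-\Phi(a,b')$ is a difference of two utilities of the maximizer, so Assumption 1 holds. $\square$

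Some limit on the number of maximizers is necessary. A disjoint union of $n$ games of matching pennies with payoffs in $\{0,1\}$ is an adversarial potential game, and all $n$ minimizers randomize in each of its $\epsilon$-NE when $\epsilon<1/3$.

**Congestion games with adversarial costs.** In this model the adversary chooses one of $m_e$ cost functions for each resource $e$, and maximizes Rosenthal's potential. Suppose that, at every profile of the agents, its choice can change the potential by at most $D$, and let $0<\epsilon\le D$. We have $\ln k=\sum_e\ln m_e$. Applying Theorem 3.1 to $\Phi/D$ with precision $\epsilon/D$ gives an $\epsilon$-NE in which only

$$O\Big(\frac{D^2}{\epsilon^2}\sum_e\log m_e\Big)$$

agents randomize. The number of agents enters this bound only through $D$. This is an existence statement, since the action sets here can be exponentially large.

## 6 Conclusions and Open Problems

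With payoffs in $[0,1]$, the randomization that a team needs in an approximate equilibrium is bounded in terms of the precision and the number of adversary actions alone. For small $\epsilon$ and $k\ge\epsilon^{-3}$, we determined the worst-case number of randomizing members and the worst-case entropy up to constant factors. The main gap is for smaller $k$.

**Question 2.** *For $k\le\epsilon^{-2}$, is the worst-case number of randomizing members closer to $k+1/\epsilon$ or to $\sqrt k/\epsilon$? Is the factor $\log(1/\epsilon)$ needed when $k=2$?*

The two readers in Theorem 4.1 have exponentially many actions. For teams whose members all have two actions and $k\ge\epsilon^{-2}$, our bounds are $\Omega(\log k/\epsilon)$ and $O(\log k/\epsilon^2)$, and we do not know the right order. It would also be useful to derandomize Algorithm 1.

Finally, our upper bounds rely on a potential function. The PPAD-hardness of two-team games suggests that a different argument is needed when there are several adversaries.

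**Question 3.** *In a two-team zero-sum game with payoffs in $[0,1]$ and two independent adversaries with $k$ actions each, is there always an $\epsilon$-NE in which the number of randomizing players is bounded by a function of $k$ and $\epsilon$?*

## A Omitted Proofs

We use Hoeffding's lemma: a random variable $Z$ with values in an interval of length $\ell$ satisfies $\mathbb E\,e^{\theta(Z-\mathbb EZ)}\le e^{\theta^2\ell^2/8}$ for all real $\theta$.

**Proof of Lemma 2.1.** By the definition of $y^x$,

$$U(x,y^x)=\phi_\eta(x)-\eta\sum_by^x(b)\ln\frac1{y^x(b)}.$$

The first term is at least $\max_bU(x,b)$, and the sum is at most $\ln k$. This proves the first claim. The other two follow from the identity

$$\phi_\eta(x')-\phi_\eta(x)=\eta\ln\mathbb E_{b\sim y^x}\,e^{d_b/\eta},$$

by bounding $d_b$ by its maximum and by Hoeffding's lemma, respectively. $\square$

**Proof of Lemma 2.2.** On pure profiles, write $U(a,b)=W(a)+V(a,b)$ with $W(a):=\min_bU(a,b)$, and extend $W$ and $V$ multilinearly. Assumption 1 says that $V$ takes values in $[0,1]$. Let $Z_b:=V(\tilde x,b)-V(x,b)$. Independence and multilinearity give $\mathbb E\,W(\tilde x)=W(x)$. So by Lemma 2.1(2),

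$$\mathbb E\,\phi_\eta(\tilde x)-\phi_\eta(x)\le\mathbb E\max_bZ_b\le1.$$

For the other bound, index the samples of player $i$ as $a_i^t$ with $t\in\mathbb Z_N$. Then

$$V(\tilde x,b)=\frac1{N^n}\sum_{c\in\mathbb Z_N^n}\ \frac1N\sum_{t\in\mathbb Z_N}V\big(a_1^{t+c_1},\dots,a_n^{t+c_n},b\big).$$

For fixed $c$, the $N$ profiles in the inner sum use disjoint samples, so they are independent draws from $x$. Jensen's inequality over $c$ and Hoeffding's lemma give $\mathbb E\,e^{\theta Z_b}\le e^{\theta^2/(8N)}$. Hence, for $\theta>0$,

$$\mathbb E\max_bZ_b\le\frac1\theta\ln\sum_b\mathbb E\,e^{\theta Z_b}\le\frac{\ln k}\theta+\frac\theta{8N}.$$

Taking $\theta=\sqrt{8N\ln k}$ completes the proof. $\square$

**Proof of Lemma 2.3.** Let $N:=100m$, and draw $h,h^1,\dots,h^N$ independently and uniformly from $\{\pm1\}^m$. Khintchine's inequality with the optimal constant (Szarek, 1976) states that $\mathbb E|\langle h,z\rangle|\ge1/\sqrt2$ for every unit vector $z$.

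Let $\xi_1,\dots,\xi_N$ be independent uniform signs. We apply symmetrization, and then the contraction inequality for the 1-Lipschitz map $|\cdot|$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). With all suprema taken over unit vectors $z$,

$$\begin{aligned}\mathbb E\sup_z\Big(\mathbb E|\langle h,z\rangle|-\frac1N\sum_t|\langle h^t,z\rangle|\Big)&\le\frac2N\,\mathbb E\sup_z\sum_t\xi_t|\langle h^t,z\rangle|\\&\le\frac2N\,\mathbb E\sup_z\sum_t\xi_t\langle h^t,z\rangle=\frac2N\,\mathbb E\Big\|\sum_t\xi_th^t\Big\|_2\le2\sqrt{\frac mN}=\frac15.\end{aligned}$$

Some choice of $h^1,\dots,h^N$ makes the first supremum at most $1/5$. Since $1/\sqrt2-1/5>1/2$, this choice proves the lemma. $\square$
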